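# Lower Bounds for Multivariate Newton Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate Newton interpolation computes an interpolant of total degree $n$ in $m$ variables by splitting the problem along a hyperplane into one of lower dimension and one of lower degree. The node sets that permit this recursion go back to Berzolari and Radon. For $m=1$ they include the Chebyshev nodes, whose Lebesgue constant is $\mathcal O(\log n)$. We prove that for $m\ge2$ and $n\ge2$ every such node set in $[-1,1]^m$ has Lebesgue constant at least $c_m\,n^{1/4}(\log n)^{-5/4}$, whatever the directions, positions and order of the hyperplanes. If the splitting follows the coordinates in a fixed order, as it does for the usual Newton grids, the bound improves to $c_m\,n^{(m-1)/2}$. Consequently, for $m\ge2$ no choice of nodes allowed by the recursion achieves the relative error $\mathcal O(\log(n)^m)$ stated by Hecht, Hoffmann, Cheeseman and Sbalzarini, and for every sequence of such node sets the interpolants of some Hölder function diverge. The main analytic tool is a local bound for $L^q$-extremal polynomials with prescribed real zeros.

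## 1 Introduction

Let $\Pi_{m,n}$ be the space of polynomials of total degree at most $n$ in $m$ variables, let $N(m,n)=\binom{m+n}{n}$ be its dimension, and let $\Omega=[-1,1]^m$. A node set $P\subseteq\Omega$ that is unisolvent for $\Pi_{m,n}$ has Lagrange polynomials $L_p$, $p\in P$, and an interpolation operator $Sf=\sum_p f(p)L_p$. The norm of $S$ with respect to the supremum norm $\|\cdot\|_\Omega$ is the *Lebesgue constant*

$$\Lambda(P)=\max_{x\in\Omega}\sum_{p\in P}|L_p(x)| .$$

It measures both the sensitivity to perturbed data and the loss against best approximation.

Hecht, Hoffmann, Cheeseman and Sbalzarini [12] compute $Sf$ by a recursive algorithm, the PIP-SOLVER. It applies to the following node sets.

**Definition 1 (recursive nodes).** Let $E\subseteq\mathbb R^m$ be an affine subspace and $n\ge0$. If $\dim E=0$ or $n=0$, a set $P\subseteq E$ is *recursive of degree $n$ in $E$* if it is a single point. Otherwise it is called so if there is a hyperplane $H$ of $E$ such that

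- i) $P\cap H$ is recursive of degree $n$ in $H$;
- ii) $P\setminus H$ is recursive of degree $n-1$ in $E$.

We omit $E$ when $E=\mathbb R^m$.

Recursive sets are unisolvent [12, Theorem 4]. The construction is due to Berzolari [2] and Radon [16], and was studied in higher dimensions by Guenther and Roetman [11]; see [6] for its algebraic properties. It contains the Newton nodes of [12], the principal lattices, and the natural lattices of Chung and Yao [8]. Since every hyperplane may be chosen freely, it is natural to ask how much this freedom can achieve.

**Question 1.** Let $m\ge2$ be fixed.

- i) Are there recursive sets in $\Omega$ whose Lebesgue constants are bounded by a power of $\log n$?
- ii) How small can the Lebesgue constant be if the hyperplanes follow the coordinate directions?
- iii) Is there a sequence of recursive sets for which the interpolants of all Hölder functions converge?

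In dimension 1 every unisolvent set is recursive, and the Chebyshev nodes answer (i) and (iii) positively. For unrestricted nodes in the cube, the general lower bound has order $(\log n)^m$ [17]. For $m=2$ it is attained by the Padua points [4]. Parts (ii) and (iv) of [12, Theorem 3] together assert a relative error of this order for Newton–Chebyshev nodes and all $f\in H^k(\Omega)$, $k>m/2$.

The upper bounds proved since are polynomial. Calvi and Phung [5] obtained polynomial growth for Newton grids generated by real projections of Leja sequences, and Cohen and Chkifa [9] proved $\mathcal O(N(m,n)^3)$. For these grids Hofmann and Hecht [13] recently obtained

$$\Lambda(P)\le C_m\,N(m,n)^{\beta_m},\qquad \beta_m=1+\tfrac{m-1}{m}\log_2\big(1+2^{m/(m-1)}\big). \tag{1}$$

Polynomial bounds suffice for optimal geometric convergence rates for analytic functions [10].

The closest lower bounds concern nested nodes in one variable. Beck [1] showed that the maximum moduli of the partial products $\prod_{j\le n}(z-z_j)$, $|z_j|=1$, exceed a small power of $n$ infinitely often. Pouchol [15] proved $\limsup\Lambda_n/\sqrt n>0$ for Leja sequences on an interval. Such results bear on parallel hyperplanes, whose offsets form a nested univariate sequence. Hyperplanes in arbitrary directions give no such sequence, and we know of no earlier power lower bound for them on the cube.

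### 1.1 Statement of Contribution

We answer (i) and (iii) negatively, and we give a lower bound for (ii) whose exponent grows with $m$. The bounds hold in each single degree. Node sets of different degrees need not be related, and no Leja property is assumed. Together with (1), they show that the least Lebesgue constant of a recursive set lies between two positive powers of $n$ for large $n$.

The proofs compare two estimates for the leading forms of Lagrange polynomials. These forms are small on average, because their moduli sum to at most $\Lambda(P)$. On the other hand, interpolating a polynomial of degree $n+1$ shows that they cannot be too small. Pouchol's univariate proof [15] has the same two-sided structure, and also interpolates a Chebyshev polynomial of one degree too high.

For arbitrary hyperplanes, the first estimate controls an integral and the second controls a supremum. We connect them by showing that certain extremal polynomials cannot concentrate. This step uses that a real line has a real direction.

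### 1.2 Paper Outline

Section 2 states the results, and Section 3 introduces leading forms. Section 4 treats coordinate hyperplanes. Sections 5 and 6 treat arbitrary hyperplanes. Section 7 draws the consequences for approximation, and Section 8 discusses what remains open.

## 2 Main Results

Our first result needs only a small part of the recursive structure.

**Definition 2 (staircase).** Let $P$ be unisolvent for $\Pi_{m,n}$ and $1\le k\le n$. A *staircase of length $k$* consists of lines $\ell_0,\dots,\ell_{k-1}$ in a common plane such that each set

$$X_j=(P\cap\ell_j)\setminus(\ell_0\cup\dots\cup\ell_{j-1})$$

has exactly $n+1-j$ points.

**Theorem 1 (Main Result I).** *For every $m\ge2$ there is $c_m>0$ such that the following holds for all $n\ge2$.*

- *i) If $P\subseteq\Omega$ is unisolvent for $\Pi_{m,n}$ and has a staircase of length $k$, then*
$$\Lambda(P)^2\ge c_m\,\frac{k}{n^{1/2}(\log n)^{5/2}} .$$
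- *ii) If $P\subseteq\Omega$ is recursive of degree $n$, then*
$$\Lambda(P)\ge c_m\,\frac{n^{1/4}}{(\log n)^{5/4}} .$$

Thus, on the square, already $n^{1/2+\varepsilon}$ steps of the recursion force power growth, however the remaining nodes are placed.

**Definition 3 (layered nodes).** A *layered set of type $(1,n)$* is a set of $n+1$ real numbers. For $m\ge2$, a *layered set of type $(m,n)$* is a union $\bigcup_{j=0}^nY_j\times\{y_j\}$, where $y_0,\dots,y_n$ are distinct and $Y_j$ is layered of type $(m-1,n-j)$.

Layered sets are recursive. They include the canonical Newton nodes $\{(p_{1,\alpha_1},\dots,p_{m,\alpha_m}):|\alpha|\le n\}$ for every choice and order of the generating nodes. In general, different layers may carry unrelated nodes.

**Theorem 2 (Main Result II).** *Let $m,n\ge1$, and let $P\subseteq\Omega$ be layered of type $(m,n)$. Then*

$$\Lambda(P)\big(\Lambda(P)+1\big)\ge 2^{-\min(m,\,n+1)}\binom{n+m-1}{m-1}.$$

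*In particular, $\Lambda(P)\ge c_m\,n^{(m-1)/2}$ with $c_m>0$ depending only on $m$.*

The third result concerns the relative error and the class of approximable functions, as in [12, Question 1].

**Theorem 3 (Main Result III).** *Let $m\ge2$. For each $n\ge2$ let $P_n\subseteq\Omega$ be recursive of degree $n$, with interpolation operator $S_n$.*

- *i) If $\|f-S_nf\|_\Omega\le\mu_n\min_{Q\in\Pi_{m,n}}\|f-Q\|_\Omega$ for all $f\in C^\infty(\Omega)$, then*
$$\mu_n\ge c_m\,n^{1/4}(\log n)^{-5/4}-1 .$$
- *ii) For every $0<\sigma<1/9$ there is a function $f$, Hölder continuous of exponent $\sigma$ on $\Omega$, with $\sup_n\|S_nf\|_\Omega=\infty$.*

By (i), parts (ii) and (iv) of [12, Theorem 3] cannot both hold when $m\ge2$, and no other choice of recursive nodes repairs them.

## 3 Multivariate Polynomials

From now on $P\subseteq\Omega$ is unisolvent for $\Pi_{m,n}$ and $\Lambda=\Lambda(P)\ge1$. We allow complex coefficients; the bound $\|Sf\|_\Omega\le\Lambda\|f\|_\Omega$ remains valid. The letters $c,C$ denote positive constants that depend at most on $m$, and $|z|_\infty=\max_a|z_a|$.

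For a polynomial $Q$ of degree at most $d$, let $Q^{[d]}$ be $2^{-d}$ times its homogeneous part of degree $d$. We normalize the Chebyshev polynomials by $\widetilde T_0=1$ and $\widetilde T_r(\cos u)=2\cos ru$ for $r\ge1$. Then $\widetilde T_r^{[r]}(z)=z^r$.

**Lemma 1.** *For all $z\in\mathbb C^m$ we have $\sum_{p\in P}|L_p^{[n]}(z)|\le\Lambda\,|z|_\infty^n$.*

*Proof.* Let $|z|_\infty=1$. The ellipse $x(t)=\frac12(e^{it}z+e^{-it}\bar z)$ lies in $\Omega$, and

$$L_p^{[n]}(z)=\frac1{2\pi}\int_0^{2\pi}L_p(x(t))\,e^{-int}\,dt .$$

Take moduli and sum over $p$. The general case follows by homogeneity. ∎

Restriction to inscribed ellipses is a classical device for polynomials on symmetric convex sets; see [14].

## 4 Interpolation on Coordinate Hyperplanes

Let $P\subseteq\Omega$ be layered of type $(m,n)$, and let $\alpha\in\mathbb N^m$ with $|\alpha|=n$. Select the layer with index $\alpha_m$, within it the layer with index $\alpha_{m-1}$, and continue down to $\alpha_2$. This leaves a set $P_\alpha$ of $\alpha_1+1$ nodes on a line $\ell_\alpha$ parallel to the first axis. The sets $P_\alpha$ partition $P$. Put $\pi_\alpha(t)=\prod_{p\in P_\alpha}(t-p_1)$.

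**Lemma 2.** *There is a number $w_\alpha\ne0$ with the following properties.*

- *i) For $p\in P_\alpha$, the coefficient of $x^\alpha$ in $L_p$ is $1/(w_\alpha\pi_\alpha'(p_1))$.*
- *ii) If $R-x_1x^\alpha\in\Pi_{m,n}$ and $R$ vanishes on $P$, then $R=w_\alpha\pi_\alpha(x_1)$ on $\ell_\alpha$.*

*Proof.* For $m=1$ take $w_\alpha=1$. For $m\ge2$ we use induction. Write $x=(x',x_m)$ and $\alpha=(\alpha',j)$, and put $\omega(x_m)=\prod_{i<j}(x_m-y_i)$.

Both $L_p$ and $R$ are divisible by $\omega$. Indeed, suppose that the first $i<j$ factors have been divided out. The restriction of the quotient to $x_m=y_i$ has degree at most $n-i$. For $R$ this holds because the only monomial of top degree still contains $x_m$. The restriction vanishes on the unisolvent set $Y_i$, so it is zero, and the next factor divides.

On $x_m=y_j$, the quotient $L_p/\omega$ is the corresponding Lagrange polynomial of $Y_j$ divided by $\omega(y_j)$. Its coefficient of $(x')^{\alpha'}$ equals the coefficient of $x^\alpha$ in $L_p$. On the same hyperplane, $R/\omega$ vanishes on $Y_j$ and differs from $x_1(x')^{\alpha'}$ by an element of $\Pi_{m-1,n-j}$. Hence both claims hold with $w_\alpha=\omega(y_j)w_{\alpha'}$, where $w_{\alpha'}$ belongs to $Y_j$. ∎

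*Proof of Theorem 2.* Put $s=\min(m,n+1)$ and

$$F=\widetilde T_{\alpha_1+1}(x_1)\,\widetilde T_{\alpha_2}(x_2)\cdots\widetilde T_{\alpha_m}(x_m).$$

Then $\|F\|_\Omega\le2^s$, and Lemma 2(ii) applies to $R=2^{-n-1}(F-SF)$. A monic polynomial of degree $\alpha_1+1$ has maximum modulus at least $2^{-\alpha_1}$ on $[-1,1]$. Therefore

$$2^{-\alpha_1}|w_\alpha|\le2^{s-n-1}(1+\Lambda).$$

The divided difference $\sum_{p\in P_\alpha}\widetilde T_{\alpha_1}(p_1)/\pi_\alpha'(p_1)$ equals $2^{\alpha_1}$, so $\sum_{p\in P_\alpha}1/|\pi_\alpha'(p_1)|\ge2^{\alpha_1-1}$.

Let $I_p$ be the mean of $|L_p^{[n]}|$ over the torus $|z_1|=\dots=|z_m|=1$. It dominates the modulus of every coefficient of $L_p^{[n]}$. Lemma 2(i) gives

$$\sum_{p\in P_\alpha}I_p\ge\frac{2^{\alpha_1-1-n}}{|w_\alpha|}\ge\frac{2^{-s}}{1+\Lambda}.$$

There are $\binom{n+m-1}{m-1}$ indices $\alpha$, and $\sum_{p\in P}I_p\le\Lambda$ by Lemma 1. ∎

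## 5 Interpolation on Arbitrary Hyperplanes

In Sections 5 and 6 we fix a staircase $\ell_0,\dots,\ell_{k-1}$ in a plane $E$. Let $W\subseteq\mathbb C^m$ be the complex span of the directions of $E$, and let $\mathbb PW$ be its projective line. A *form* is a homogeneous polynomial on $W$. For a form $G$ of degree $d$ we put

$$|G|_*=\frac{|G(z)|}{|z|_\infty^{d}},\qquad \|G\|=\max_{\mathbb PW}|G|_* .$$

The plane may depend on $n$, so all constants must be independent of it.

### 5.1 Forms on a Plane

Restrict the coordinates $z_1,\dots,z_m$ to $W$. Discard those that vanish, and from each class of proportional ones keep one of largest modulus. After renumbering, the remaining coordinates are $z_1,\dots,z_s$, where $2\le s\le m$. They are pairwise independent, and $|z|_\infty=\max_{a\le s}|z_a|$ on $W$.

For $a<b\le s$, let $z^{ab}(\zeta)\in W$ be the vector with $z_a=1$ and $z_b=\zeta$. The real directions in $W$ correspond to $\zeta\in\mathbb R\cup\{\infty\}$. Each of the other $s-2$ coordinates of $z^{ab}(\zeta)$ has the form $A+B\zeta$ with real $A,B\ne0$. Define

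$$J_{ab}=\{u\in[-1,1]: A^2+B^2+2ABu\le1\ \text{for each of these coordinates}\},$$

$$\Theta_{ab}=\{\theta\in[-\pi,\pi]:\cos\theta\in J_{ab}\}.$$

The set $J_{ab}$ is a closed interval, possibly empty. We have $\theta\in\Theta_{ab}$ exactly when $|z^{ab}(e^{i\theta})|_\infty=1$.

Let $\mu$ be the measure on $\mathbb PW$ obtained by transporting $d\theta/2\pi$ from $\Theta_{ab}$ along $\theta\mapsto[z^{ab}(e^{i\theta})]$ and summing over all pairs $a<b$. For $m=2$ it is normalized arc length on the unit circle.

**Lemma 3.** *Let $\theta\in\Theta_{ab}$ and $\delta=\delta(\theta)=\operatorname{dist}(\cos\theta,\mathbb R\setminus J_{ab})$. If $|\zeta-e^{i\theta}|<\delta$, then $\zeta\notin\mathbb R$, and each of the other $s-2$ coordinates satisfies $|A+B\zeta|<\max(1,|\zeta|)$.*

*Proof.* The first claim follows from $\delta\le1-|\cos\theta|\le|\sin\theta|$. If $|\zeta|\le1$, then

$$|A+B\zeta|^2\le A^2+B^2+2AB\operatorname{Re}\zeta<1,$$

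because $AB\ne0$ and $\operatorname{Re}\zeta$ is interior to $J_{ab}$. If $|\zeta|\ge1$, then $|\zeta^{-1}-e^{-i\theta}|<\delta$, and the same argument gives $|A\zeta^{-1}+B|<1$. ∎

**Proposition 1.** *Let $G$ be a form of degree $d\ge1$.*

- *i) We have $\|G\|\le(d+1)\int|G|_*\,d\mu$.*
- *ii) There is a polynomial $F$ on $\mathbb R^m$ of degree at most $d$ with $F^{[d]}|_W=G$ and $\|F\|_\Omega\le C\log(d+1)\,\|G\|$.*

*Proof.* We first show that on $W$

$$G(z)=\sum_{a<b}\sum_{r=0}^d c^{ab}_r\,z_a^{d-r}z_b^{r},\qquad c_r^{ab}=\frac1{2\pi}\int_{\Theta_{ab}}G\big(z^{ab}(e^{i\theta})\big)e^{-ir\theta}\,d\theta. \tag{2}$$

Let $U_a\subseteq\mathbb PW$ be the open set on which $|z_a|$ is strictly larger than the moduli of the other $s-1$ coordinates. Since $AB\ne0$, three coordinates have equal modulus at only finitely many points. Apart from such points, the boundaries of the $U_a$ consist of the circular arcs parametrized by the $\Theta_{ab}$. Each such arc has $U_a$ on the side $|\zeta|<1$ and $U_b$ on the other side.

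Fix $z$ with $[z]\in\bigcup_aU_a$. For each $a$, the expression

$$G(y)\Big(\frac{z_a}{y_a}\Big)^{d+1}\frac{\det(y,dy)}{\det(z,y)}$$

defines a meromorphic differential on $\mathbb PW$, independent of the basis used for the determinants. On $\overline{U_a}$ its only possible pole is $[z]$, with residue $G(z)$. We integrate it over $\partial U_a$ and sum over $a$. By the residue theorem the result is $2\pi i\,G(z)$.

The arcs of a pair $a<b$ are traversed twice, in opposite directions. With $y=z^{ab}(\zeta)$, the combined integrand on them is

$$G(y)\,\frac{z_a^{d+1}-(z_b/\zeta)^{d+1}}{z_a\zeta-z_b}\,d\zeta=G(y)\sum_{r=0}^d z_a^{d-r}z_b^r\,\zeta^{-r}\,\frac{d\zeta}{\zeta}.$$

This proves (2) on a dense set, hence everywhere. Part (i) follows by taking moduli.

For (ii) take $F=\sum_{a<b}\sum_rc_r^{ab}\,\widetilde T_{d-r}(x_a)\widetilde T_r(x_b)$. Its leading form restricts to $G$ by (2). With $x_a=\cos u$ and $x_b=\cos v$, the kernel $\sum_re^{-ir\theta}\widetilde T_{d-r}(x_a)\widetilde T_r(x_b)$ differs by at most $4$ from the sum of the four geometric sums

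$$\sum_{r=0}^de^{\pm i(d-r)u\pm irv-ir\theta}.$$

Each has the modulus of a translated Dirichlet kernel, so its integral in absolute value over $\theta$ is $\mathcal O(\log(d+1))$. This gives the bound on $F$. ∎

### 5.2 Decomposition along a Staircase

Let $h_j$ be a real affine function on $E$ with zero set $\ell_j$, and let $\eta_j$ be its linear part. Put $\omega_j=h_0\cdots h_{j-1}$, and let

$$V_j=\{\text{forms of degree }n\text{ that are divisible by }\eta_0\cdots\eta_{j-1}\},\qquad 0\le j\le k.$$

**Lemma 4.** *Let $Q$ have degree at most $n+1$ and vanish on $X_0\cup\dots\cup X_{j-1}$. If the form $Q^{[n+1]}|_W$, which may be zero, is divisible by $\eta_0\cdots\eta_{j-1}$, then $\omega_j$ divides $Q|_E$.*

*Proof.* Suppose that $Q|_E=\omega_iU$ with $i<j$. Then $\deg U\le n+1-i$, and the homogeneous part of $U$ of that degree is divisible by $\eta_i$. Hence $U|_{\ell_i}$ has degree at most $n-i$. It vanishes at the $n+1-i$ points of $X_i$, so $h_i$ divides $U$. The claim follows by induction. ∎

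**Proposition 2.** *Assume $n\ge6$ and $\Lambda\le2^n$. There are forms $G_j\in V_j$, $0\le j<k/2$, such that*

- *i) $\sum_j|G_j|_*\le\Lambda$ on $\mathbb PW$;*
- *ii) $\|G\|\ge c/(\Lambda\log n)$ for every $G\in G_j+V_{j+1}$.*

*Proof.* Fix $j<k/2$. Parametrize $\ell_j$ by $x(t)=x(0)+tv$, where $|v|_\infty=1$ and $v_a=1$ for some $a$. Let $[t_-,t_+]$ be the parameter interval of $\ell_j\cap\Omega$, and let $t_p$ be the parameter of $p\in X_j$. The real polynomial

$$g(t)=\omega_j(x(t))\prod_{p\in X_j}(t-t_p)$$

has degree at most $n+1$, and the $t_p$ are simple zeros. Put $\gamma=\sum_{p\in X_j}1/|g'(t_p)|$ and

$$G_j=\sum_{p\in X_j}\operatorname{sgn}\big(g'(t_p)\big)\,L_p^{[n]}\big|_W .$$

The sets $X_j$ are disjoint, so (i) follows from Lemma 1.

For $p\in X_j$, Lemma 4 gives $L_p|_E=\omega_jU_p$ with $\deg U_p\le n-j$. In particular $G_j\in V_j$. The values on $X_j$ determine $U_p$ on $\ell_j$, namely

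$$U_p(x(t))=\frac1{g'(t_p)}\prod_{p'\in X_j\setminus\{p\}}(t-t_{p'}).$$

We compare leading coefficients and use $\eta_j(v)=0$. For every $G\in G_j+V_{j+1}$, the polynomial quotient of $G$ by $\eta_0\cdots\eta_{j-1}$ then satisfies

$$\Big(\frac{G}{\eta_0\cdots\eta_{j-1}}\Big)(v)=2^{-n}\gamma. \tag{3}$$

Let $F$ be the polynomial that Proposition 1(ii) assigns to the form $z_aG$ of degree $n+1$. Then $R=F-SF$ vanishes on $P$, and $R^{[n+1]}|_W=z_aG$. By Lemma 4, $R|_E=\omega_jU$ with $\deg U\le n+1-j$. The polynomial $U(x(t))$ vanishes at all $t_p$, and by (3) its coefficient of $t^{n+1-j}$ is $2\gamma$. Thus $R(x(t))=2\gamma\,g(t)$, and

$$2\gamma\max_{[t_-,t_+]}|g|\le(1+\Lambda)\|F\|_\Omega\le C\Lambda\log n\;\|G\|. \tag{4}$$

It remains to bound the left side from below. Bernstein's inequality for the derivative on $[t_-,t_+]$ gives

$$\gamma\max_{[t_-,t_+]}|g|\ge\frac1{n+1}\sum_{p\in X_j}\sqrt{(t_p-t_-)(t_+-t_p)}. \tag{5}$$

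A univariate polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2+\sqrt5)^n<5^n$ on the disc of radius $2$. Applying this in each variable gives

$$|L_p(p+tv)|\le5^{mn}\Lambda\le(2\cdot5^m)^n\qquad\text{for complex }|t|\le1 .$$

Put $\varepsilon=(2\cdot5^m)^{-10}$. Since $L_p(p)=1$, Jensen's formula shows that $L_p(p+tv)$ has at most $n/10$ zeros with $|t|\le\varepsilon$. Hence every closed interval of length $\varepsilon$ contains at most $n/10+1$ of the $t_p$.

The set $X_j$ has at least $n/2+1$ points. At least $3n/10-1\ge(n+1)/10$ of the $t_p$ therefore have distance more than $\varepsilon$ from both $t_-$ and $t_+$. So the right side of (5) is at least $\varepsilon/10$, and (4) yields (ii). ∎

## 6 Extremal Forms

Proposition 2 would be compatible with a small $\Lambda$ if each $G_j$ had a narrow peak that no element of $V_{j+1}$ could remove. We now limit this possibility.

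### 6.1 A Local Estimate

Let $\mathbb D$ be the open unit disc. The integration by parts in the next proof is related to the derivation of ladder relations for orthogonal polynomials [3, 7]. Here the measure is only known near one point, and the zeros may be complex.

**Lemma 5.** *Let $K\ge1$, and let $f$ be holomorphic on $\mathbb D$ with $f(0)\ne0$ and $|f|\le e^K|f(0)|$. Let $\nu$ be a probability measure on the Riemann sphere whose restriction to $\mathbb D$ is the measure $|f(x)|^2dx$ on $(-1,1)$. Suppose that there is $\kappa\in\mathbb C$ with $|\kappa|\le1$ such that*

$$\int\frac{1-\kappa w}{w-z}\,d\nu(w)=0\qquad\text{for every zero }z\in\mathbb D\text{ of }f. \tag{6}$$

*Then $|f(0)|^2\le C\sqrt K$ with an absolute constant $C$.*

*Proof.* All constants in this proof are absolute.

*Step 1: Moving to a maximum.* Let $x_0$ maximize $(1-x^2)|f(x)|^2$ on $(-1,1)$, and let $\phi(w)=(w+x_0)/(1+x_0w)$. Replace $f$ by $(f\circ\phi)\sqrt{\phi'}$ and $\nu$ by its pullback under $\phi$. This does not decrease $|f(0)|$.

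The integrand in (6) is a Möbius map with pole $z$ and with a fixed zero outside $\mathbb D$. Hence (6) persists, with another $\kappa$ of modulus at most $1$. We have $|\phi'(w)|\le1/(1-|w|^2)$, and $(1-x^2)\phi'(x)=1-\phi(x)^2$ for real $x$. Writing $\rho(x)=|f(x)|^2$ and $M=\rho(0)$ for the new function, we obtain

$$|f(w)|\le2e^K|f(0)|\quad(|w|\le\tfrac34),\qquad \rho(x)\le\frac M{1-x^2},\qquad\rho'(0)=0. \tag{7}$$

It suffices to prove $M\le C\sqrt K$, and we may assume $M\ge32$.

Fix a smooth, radial, radially nonincreasing function $\chi$ on $\mathbb C$ that equals $1$ for $|w|\le1/8$ and $0$ for $|w|\ge1/4$. We estimate

$$I=-\int_{\mathbb R}\chi(x)\,\frac{\rho'(x)}{x}\,dx$$

from both sides.

*Step 2: The lower bound.* Since $\rho-M=\mathcal O(x^2)$ near $0$, integration by parts gives

$$I=\int\chi\,\frac{M-\rho}{x^2}\,dx+\int(M-\rho)\,\frac{-\chi'}{x}\,dx .$$

We have $0\le-\chi'/x\le C$ and $\int\rho\le1$, so the second integral is at least $-C$. By (7), the first integrand is at least $-2M$, and its support lies in an interval of length $1/2$.

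Moreover, $\rho\le M/2$ outside a set of measure at most $2/M$. Hence the first integrand is at least $M^3/32$ on a subset of $[-4/M,4/M]$ of measure at least $6/M$. Thus

$$I\ge\tfrac3{16}M^2-M-C. \tag{8}$$

*Step 3: The upper bound.* Let $z_1,\dots,z_N$ be the zeros of $f$ in $|w|<3/8$, with multiplicity. Jensen's formula and (7) give $N\le CK$. On that disc write

$$f(w)=f(0)\,e^{\psi(w)}\prod_{h=1}^N(1-w/z_h),\qquad\psi(0)=0 .$$

Each factor of the product has modulus at least $1$ on $|w|=3/4$. The maximum principle, applied to $f$ divided by the product, gives $\operatorname{Re}\psi\le K+\log2$. By the Borel–Carathéodory inequality, $|\psi'|+|\psi''|\le CK$ for $|w|\le1/4$.

For real $x$ with $|x|\le1/4$ and $\rho(x)\ne0$ we have

$$\frac{\rho'(x)}{\rho(x)}=2\operatorname{Re}\Big(\psi'(x)+\sum_h\frac1{x-z_h}\Big).$$

At $x=0$ this vanishes, so

$$\sum_h\operatorname{Re}\frac1{z_h}=\operatorname{Re}\psi'(0)=\mathcal O(K). \tag{9}$$

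Subtracting the value at $0$ and dividing by $x$, we obtain

$$\frac{\rho'(x)}{x\,\rho(x)}=2\sum_h\operatorname{Re}\frac1{z_h(x-z_h)}+\mathcal O(K).$$

Therefore

$$I=-2\sum_h\operatorname{Re}\frac{b_h}{z_h}+\mathcal O(K),\qquad b_h=\int\frac{\chi(x)\rho(x)}{x-z_h}\,dx .$$

The integrals converge also for real $z_h$, since then $\rho(z_h)=0$. Because $\chi\rho\ge0$, we have $\operatorname{Im}b_h\cdot\operatorname{Im}z_h\ge0$. This implies

$$I\le-2\sum_h\operatorname{Re}b_h\cdot\operatorname{Re}\frac1{z_h}+CK. \tag{10}$$

Condition (6) says that $\int d\nu(w)/(w-z_h)=\kappa/(1-\kappa z_h)$. Consequently $b_h=b(z_h)$, where

$$b(z)=\int\frac{\chi(w)-\chi(z)}{w-z}\,d\nu(w)+\frac{\kappa\,\chi(z)}{1-\kappa z}.$$

Since $\chi$ is Lipschitz, $|b|\le C$ on $|z|<3/8$. On $|z|<1/8$ the function $b$ is holomorphic. By the Schwarz lemma on the smaller disc and boundedness elsewhere, $|b(z)-b(0)|\le C|z|$ for $|z|<3/8$.

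Replacing each $b_h$ by $b(0)$ thus changes the right side of (10) by at most $CN$. Now (9) gives $I\le CK$. Together with (8) this yields $M\le C\sqrt K$. ∎

### 6.2 Densities of Extremal Forms

We keep the assumptions of Proposition 2. Let $q$ be the smallest even integer with $q\ge\log n$. Choose $e_j\in G_j+V_{j+1}$ so as to minimize

$$\tau_j=\Big(\int|e_j|_*^q\,d\mu\Big)^{1/q}.$$

Proposition 2(ii) gives $e_j\ne0$, and then $\tau_j>0$ by Proposition 1(i). The function $\rho_j=|e_j|_*^q/\tau_j^q$ is a probability density with respect to $\mu$. Proposition 1(i), applied to the form $e_j^q$ of degree $nq$, gives

$$\rho_j\le nq+1\ \text{ on }\mathbb PW,\qquad\text{hence}\qquad\|e_j\|\le C\tau_j. \tag{11}$$

Differentiating at the minimum in the directions $R$ and $iR$ gives

$$\int\frac{R}{e_j}\,\rho_j\,d\mu=0\qquad\text{for all }R\in V_{j+1}. \tag{12}$$

**Proposition 3.** *The function $\rho^*=\max(1,\max_j\rho_j)$ satisfies $\int\rho^*d\mu\le C\,n^{1/2}(\log n)^{3/2}$.*

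*Proof.* Let $\theta\in\Theta_{ab}$, let $\delta=\delta(\theta)$ be as in Lemma 3, and assume $\delta\ge1/n$. We claim that for every $j$

$$\rho_j\big([z^{ab}(e^{i\theta})]\big)\le C\sqrt{nq/\delta}. \tag{13}$$

Since $\delta\le1$, we may assume that the left side is at least $1$.

Put $r=\delta/4$, and let $y(w)\in W$ be the vector with

$$y_a=1-irw,\qquad y_b=e^{i\theta}(1+irw).$$

The map $w\mapsto[y(w)]$ identifies the Riemann sphere with $\mathbb PW$. Let $\nu$ be the probability measure $\rho_j\,\mu$ in this coordinate.

For $w\in\mathbb D$, the ratio $\zeta=y_b/y_a$ satisfies $|\zeta-e^{i\theta}|\le2r/(1-r)<\delta$. By Lemma 3, the disc $\mathbb D$ contains no real direction and meets no arc belonging to another pair of coordinates. Also $|y(w)|_\infty=\max(|y_a|,|y_b|)\le1+r$ there.

The circle $|\zeta|=1$ corresponds to real $w$. On $(-1,1)$ we have $\arg\zeta=\theta+2\arctan(rw)$, and so

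$$|y(w)|_\infty^2=1+r^2w^2,\qquad d\mu=\frac{r\,dw}{\pi(1+r^2w^2)} .$$

Hence the restriction of $\nu$ to $\mathbb D$ is $|f(x)|^2dx$, where

$$f(w)=\sqrt{r/\pi}\;\Big(\frac{e_j(y(w))}{\tau_j}\Big)^{q/2}(1+r^2w^2)^{-(nq+2)/4}.$$

This function is holomorphic on $\mathbb D$ because $q$ is even. We have $|f(0)|^2\ge r/\pi$, and (11) gives

$$\frac{|f(w)|^2}{|f(0)|^2}\le(nq+1)(1+r)^{nq}(1-r^2)^{-nq/2-1}\le e^{Cnq\delta}.$$

In the last step we used $\log(nq+1)\le Cq$ and $n\delta\ge1$.

To verify (6), let $z\in\mathbb D$ be a zero of $f$, and let $\xi$ be a nonzero linear form vanishing at $y(z)$. Then $\xi$ divides $e_j$. It is proportional to none of the $\eta_i$, because these vanish at real directions. Therefore $R=e_j\eta_j/\xi$ belongs to $V_{j+1}$.

The affine function $\eta_j(y(w))$ has no zero in $\mathbb D$, so it is a nonzero multiple of $1-\kappa w$ with $|\kappa|\le1$. Thus $R/e_j$ is a nonzero multiple of $(1-\kappa w)/(w-z)$, and (12) becomes (6). Lemma 5 now gives $|f(0)|^2\le C\sqrt{nq\delta}$. Dividing by $r/\pi$ proves (13).

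It remains to integrate. If $\delta(\theta)\le t$, then $\cos\theta$ lies in one of two intervals of length $t$. These $\theta$ form a set of measure at most $C\sqrt t$. By (11), the range $\delta<1/n$ contributes at most $Cq\sqrt n$ to $\int\rho^*d\mu$. By (13), each range $t\le\delta<2t$ with $1/n\le t\le1$ contributes at most $C\sqrt{nq}$. We need $\mathcal O(\log n)$ such ranges for each of fewer than $m^2$ pairs, and $q\le C\log n$. ∎

### 6.3 Proof of Main Result I

*Proof of Theorem 1.* If $n<6$ or $\Lambda>2^n$, then (i) holds for a small enough $c_m$, because $\Lambda\ge1$ and $k\le n$. Otherwise Propositions 2 and 3 apply.

Taking $R=G_j-e_j$ in (12) gives $\int(G_j/e_j)\rho_j\,d\mu=1$. Since $|e_j|_*=\tau_j\rho_j^{1/q}$, it follows that

$$\tau_j\le\int|G_j|_*\,\rho_j^{1-1/q}\,d\mu\le\int|G_j|_*\,\rho^*\,d\mu .$$

On the other hand, Proposition 2(ii) and (11) give $\tau_j\ge c/(\Lambda\log n)$. We sum over the $\lceil k/2\rceil$ indices $j$ and use Propositions 2(i) and 3:

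$$\frac{c\,k}{\Lambda\log n}\le\sum_j\tau_j\le\Lambda\int\rho^*d\mu\le C\Lambda\,n^{1/2}(\log n)^{3/2}.$$

This proves (i).

Now let $P$ be recursive of degree $n$. Applying Definition 1(i) $m-2$ times gives a plane $E$ in which $P\cap E$ is recursive of degree $n$. Applying Definition 1(ii) $n$ times within $E$ gives lines that carry $n+1,n,\dots,2$ new nodes. These form a staircase of length $n$, and (ii) follows from (i). ∎

## 7 Approximation Theory

*Proof of Theorem 3.* Write $\Lambda=\Lambda(P_n)$. Choose $x^*\in\Omega$ and signs $s_p$ with $\sum_ps_pL_p(x^*)=\Lambda$.

(i) Take a smooth $f$ with $|f|\le1$ and $f(p)=s_p$ for all nodes. Then $\|f-S_nf\|_\Omega\ge\Lambda-1$, while the distance from $f$ to $\Pi_{m,n}$ is at most $1$. Hence $\mu_n\ge\Lambda-1$, and Theorem 1(ii) applies.

(ii) For distinct nodes $p,p'$, Markov's inequality in each variable gives

$$1=|L_p(p)-L_p(p')|\le mn^2\Lambda\,|p-p'|_\infty .$$

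The nodes are therefore separated by $h=1/(mn^2\Lambda)$. The function

$$f_n(x)=\sum_ps_p\max\big(0,\,1-2|x-p|_\infty/h\big)$$

is bounded by $1$ and has Lipschitz constant at most $C/h$. Its Hölder norm of exponent $\sigma$ is thus at most $Ch^{-\sigma}$, and $S_nf_n(x^*)=\Lambda$.

The norm of $S_n$ from the Hölder space to $C^0(\Omega)$ is consequently at least $c\,\Lambda^{1-\sigma}n^{-2\sigma}$. For $\sigma<1/9$ we have $(1-\sigma)/4>2\sigma$, so this tends to infinity by Theorem 1(ii). The uniform boundedness principle provides $f$. ∎

**Remark 1.** The logarithmic bound in [12] is derived from the assertion that deleting nodes cannot increase a univariate Lebesgue constant [12, Lemma 3]. That assertion fails: the two largest of $n+1$ Chebyshev nodes have Lebesgue constant of order $n^2$.

If the layers follow the monotone order $y_i=\cos\frac{(2i+1)\pi}{2n+2}$, the growth is even exponential, also in the Sobolev operator norm used in [12]. To see this, let $m\ge2$, $j=\lfloor n/3\rfloor$ and $F=\widetilde T_{n+1-j}(x_1)\widetilde T_j(x_m)$. By the proof of Lemma 2,

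$$F-SF=2^{n+1}\prod_{i<j}(x_m-y_i)\cdot\big(x_1^{n+1-j}+\text{terms of lower total degree}\big).$$

Since $y_i\ge1/2$ for $i<j$, setting $x_m=-1$ and maximizing over $x_1$ gives $\|F-SF\|_\Omega\ge3^j$. By Markov's inequality, each fixed Sobolev norm of $F$ grows only polynomially in $n$.

## 8 Discussion and Conclusions

On the cube in dimension $m\ge2$, the hyperplane recursion behind Newton interpolation forces the Lebesgue constant to grow like a power of the degree. Reordering the nodes, tilting the hyperplanes, or choosing unrelated nodes on different hyperplanes does not avoid this. The exponent in (1) may be lowered, but no polylogarithmic bound is possible within this class. On the square, the Padua points show that the loss is caused by the recursion and not by the polynomial space.

We do not claim that our exponents are optimal. For $m=2$ there is a gap between $1/4$ for arbitrary lines and $1/2$ for layered sets. It comes from the factor $\sqrt K$ in Lemma 5. That factor is attained by a multiple of $f(w)=e^{-Kw^2}$, so closing the gap by this method requires more information about the extremal forms. Theorem 1 also uses only one plane of the recursion, and we leave open whether the exponent must grow with $m$ for arbitrary hyperplanes.

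Finally, Theorems 1 and 2 concern the classical Lebesgue constant. They do not decide whether some well-ordered Newton nodes give uniform convergence for all periodic $f\in H^k$ with $k>m/2$.
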